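\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fm}{\mathfrak m}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\mathbf T}
\newcommand{\bG}{\mathbf G}
\newcommand{\bK}{\mathbf K}
\newcommand{\tM}{\widetilde M}
\newcommand{\tR}{\widetilde R}
\newcommand{\hth}{\widehat\theta}

\title[Exact rates for CTMC maximum likelihood]{Exact Rates and Efficiency of
the Markov Chain Maximum Likelihood Estimator for Diffusions}
\author{Claude}
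\date{Autonomous unpublished manuscript}
\keywords{Diffusion, maximum likelihood, continuous time Markov chain, binning,
asymptotic efficiency}
\subjclass[2020]{62M05, 62F12, 60J27, 60J60}

\begin{document}

\begin{abstract}
We determine the error of the continuous time Markov chain (CTMC) maximum
likelihood estimator of a discretely observed diffusion. Kirkby, Nguyen, Nguyen
and Nguyen showed that, for a fixed sample and smooth coefficients on a bounded
interval, it approaches the exact maximum likelihood estimator as the number $m$
of states grows. We prove that, for $N$ observations of a reflected diffusion,
the two estimators differ by a bias of order $m^{-2}$ and an asymptotically
Gaussian term of order $m^{-1}N^{-1/2}$. The constants are explicit, and no
relation between $m$ and $N$ is imposed. Unless the bias constant vanishes, the
CTMC estimator is therefore efficient if and only if $m/N^{1/4}\to\infty$. With
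suitable jump rates, this threshold and the fixed sample convergence hold for
bounded measurable coefficients, and a corrected likelihood is efficient with
$O(\sqrt{\ln N})$ states. The expansion extends to periodic diffusions in any
dimension, where extrapolation gives efficiency with $O(N^\epsilon)$ states for
every $\epsilon>0$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Diffusion models for interest rates, exchange rates and volatility are fitted to
observations made at discrete times. The likelihood of such a sample is a
product of transition densities, which are seldom explicit, so in practice one
maximizes an approximation. The statistical question is how fine this
approximation has to be for a sample of size $N$.

For approximations in time, the question has been studied in detail. Pedersen
\cite{Pe} and A\"it-Sahalia \cite{AS} showed that their estimators inherit the
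limit law of the exact maximum likelihood estimator (MLE) if the approximation
is refined fast enough. Chang and Chen \cite{CC} gave rates. Recently Nguyen
\cite{Ng} found explicit biases and sharp conditions for efficiency for small
time expansions under high frequency sampling. For grid methods, the closest
result known to us is due to Poulsen \cite{Po}. Starting from a second order
expansion of a Crank--Nicolson density, he showed that it suffices to let the
number of grid points grow faster than $N^{1/4}$.

A diffusion can also be replaced by a continuous time Markov chain (CTMC) on a
grid of mesh $h$, as is common in option pricing \cite{MP}. For smooth
coefficients the transition density at grid points then has error $O(h^2)$; see
Albanese \cite{Al} and Li and Zhang \cite{LZ}. For piecewise smooth
coefficients, Zhang and Li \cite{ZL} recover second order by harmonic averaging
or by adapting the grid. Chains built from the scale function and the speed
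measure are classical \cite{St}; see \cite{ALV} for recent convergence rates.

Kirkby, Nguyen, Nguyen and Nguyen \cite{KNNN} turned the CTMC approximation into
an estimator. They move each observation to the nearest of $m$ states and
maximize the likelihood of the chain, which depends on the data only through a
matrix of transition counts. Their main theorem \cite[Theorem 4.2]{KNNN}
concerns a bounded interval, a $C^3$ drift and a $C^4$ squared volatility. It
states that their estimator $\hth_{N,m}$ converges to the exact MLE $\hth_N$ as
$m\to\infty$ with the sample fixed. We know of no rate, and of no large sample
result, for this estimator. The second order bounds above do not settle the
matter, because binning changes each term of the log-likelihood at \emph{first}
order in $h$.

In this paper we find the error exactly. Our main result,
Theorem~\ref{thm:main}, states that for a reflected diffusion
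\begin{equation}\label{eq:intro}
\hth_{N,m}-\hth_N=\frac{b+o_P(1)}{m^2}+\frac{Z_{N,m}}{m\sqrt N}
\end{equation}
as $N,m\to\infty$ in any manner. Here $b$ is explicit, and $Z_{N,m}$ is
asymptotically a nondegenerate centered Gaussian vector, independent of the
exact MLE. Hence $N/m^4\to0$ is sufficient for efficiency, and it is necessary
when $b\ne0$. For the chain of \cite{KNNN} we need only two space derivatives.
For a second chain the threshold holds with bounded measurable coefficients.
Three further results accompany \eqref{eq:intro}.
\begin{enumerate}
\item For a fixed sample, the convergence theorem of \cite{KNNN} holds with
continuous coefficients, and with measurable ones for the second chain. In the
smooth case the error has an explicit leading term of order $1/m$
(Theorem~\ref{thm:fixed}).
\item A corrected likelihood, based on the same counts, is efficient with
$O(\sqrt{\ln N})$ states (Theorem~\ref{thm:corr}).
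\item The multivariate case is left open in \cite{KNNN}. We prove
\eqref{eq:intro} for smooth elliptic diffusions on a torus of any dimension,
reversible or not, and show that extrapolation gives efficiency with
$O(N^\epsilon)$ states (Theorem~\ref{thm:multi}).
\end{enumerate}
Throughout, the sampling interval is fixed and the state space is bounded, as in
the theorem of \cite{KNNN}.

Several ideas come from earlier work. The exponent $1/4$ appears in \cite{Po}.
Expressing a bias as the projection of a density error on the score is familiar
(see \cite{Ng}), and so is the comparison of semigroups through their resolvents
\cite{Th}. Rounding errors are known to behave like independent uniform
variables \cite{DJ}. In several dimensions we use the stencils of Motzkin and
Wasow \cite{MW} and Richardson extrapolation, which is analyzed for parabolic
difference schemes in \cite{GK}.

Section~\ref{sec:problem} sets out the model and the assumptions.
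Section~\ref{sec:ctmc} constructs the chains and expands their transition
probabilities. Section~\ref{sec:mle} contains the results on estimation.
Section~\ref{sec:example} gives an example with $b\ne0$, and
Section~\ref{sec:concl} closes with open questions.

\section{Problem formulation}\label{sec:problem}

Let $\Theta\subset\mathbb R^d$ be compact, and let
\[
dS_t=\mu(S_t,\theta)\,dt+\sigma(S_t,\theta)\,dW_t,\qquad\theta\in\Theta,
\]
on a bounded interval, which we take to be $[0,1]$. The process is either killed
at both endpoints, as in the proof in \cite{KNNN}, or reflected at both
endpoints, as in \cite{GHR}.

\begin{asp}\label{A1}
The maps $\theta\mapsto\mu(\cdot,\theta)$ and
$\theta\mapsto\sigma^2(\cdot,\theta)$ are continuous from $\Theta$ into the
bounded Borel functions with the supremum norm, and $\inf\sigma^2>0$.
\end{asp}

Ellipticity and some uniformity in $\theta$ are implicit in the argument of
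\cite{KNNN}. Let $\Lambda$ be the set of $x\in(0,1)$ that are Lebesgue points of
$\mu(\cdot,\theta)$ and $\sigma^2(\cdot,\theta)$ for every $\theta$. It suffices
to test a countable dense set of $\theta$, so $\Lambda$ has full measure. For
continuous coefficients $\Lambda=(0,1)$.

Suppressing $\theta$, put
\[
\gamma=\frac{\mu}{\sigma^2},\quad \fs(x)=e^{-2\int_0^x\gamma},\quad
\fm=\frac2{\sigma^2\fs},\quad F(x)=\int_0^x\fs,\quad M(dx)=\fm(x)\,dx .
\]
Both $\fs$ and $\fm$ lie between positive constants. The process $S$ is the
diffusion with scale function $F$ and speed measure $M$. Its generator
$\cL u=\fm^{-1}(u'/\fs)'$ is self-adjoint in $L^2(M)$ and has compact resolvent.
It corresponds to the form $\mathcal E(u,v)=\int u'v'\fs^{-1}dx$ on the space
$H$, where $H=H^1(0,1)$ under reflection and $H=H^1_0(0,1)$ under killing. We
write $\langle u,v\rangle=\int uv\,dM$, without complex conjugation.

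Fix $\Delta>0$. The transition density over time $\Delta$ is
$p(x,y)=k(x,y)\fm(y)$, where $k$ is symmetric, continuous and strictly positive
on $[0,1]^2$ under reflection and on $(0,1)^2$ under killing
\cite[\S4.11]{IM}. Given the sample $X_n=S_{n\Delta}$, $0\le n\le N$, the exact
MLE $\hth_N$ maximizes over $\Theta$ the function
\[
L_N=\sum_{n=1}^N\ell(X_{n-1},X_n),\qquad \ell=\ln p .
\]
Maximizers are always chosen measurably. The symbol $\nabla$ denotes
differentiation in $\theta$, while primes, $\partial_x$ and $\partial_y$ refer
to space.

Rates of convergence require smoothness in the parameter.

\begin{asp}\label{A2}
The set $\Theta$ is convex with nonempty interior, and the maps in
Assumption~\ref{A1} are of class $C^5$ on a neighborhood of $\Theta$.
\end{asp}

The next assumption serves only to identify the effect of binning.

\begin{asp}\label{A3}
Assumption~\ref{A2} holds, and $\theta\mapsto\sigma^2(\cdot,\theta)$ is of class
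$C^5$ as a map into $C^1[0,1]$.
\end{asp}

For long samples the process must not die, and the parameter must be
identifiable.

\begin{asp}\label{A4}
The process is reflected and stationary, with true parameter $\theta_0$ in the
interior of $\Theta$. For $\theta\ne\theta_0$ the densities $p_\theta$ and
$p_{\theta_0}$ differ on a set of positive measure. The matrix
$\cI=\E[\nabla\ell\,\nabla\ell^T(X_0,X_1)]$, evaluated at $\theta_0$, is
nonsingular.
\end{asp}

We call an estimator \emph{efficient} if $\sqrt N$ times its error converges in
law to $\mathcal N(0,\cI^{-1})$.

Positive constants $c,C$ may depend on the model, on $\Delta$ and on $\theta_0$.
They do not depend on $N$, $m$, $\theta$, the states, or the spectral variable
$z$ used below. The number $m$ is always assumed larger than such a constant.
The norm $\|\cdot\|_{C^j}$ is that of $C^j(\Theta)$. Under Assumption~\ref{A2}
we have the standard interpolation inequality
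\begin{equation}\label{eq:interp}
\|f\|_{C^j}\le C\|f\|_{C^0}^{1-j/n}\|f\|_{C^n}^{j/n},\qquad 0\le j\le n .
\end{equation}
In particular, a sequence that is bounded in $C^5$ and tends to zero pointwise
tends to zero in $C^2$.

\section{Continuous time Markov chain approximation}\label{sec:ctmc}

\subsection{The two chains}

Let $h=1/m$, and divide $[0,1]$ into the cells $I_i=[(i-1)h,ih)$,
$1\le i\le m$, the last one closed. Their midpoints $s_i$ are the states. We
describe a tridiagonal rate matrix $\bQ$ by \emph{masses} $\tM_i>0$ and
\emph{resistances} $\tR_i>0$:
\[
q_{i,i+1}=\frac1{\tM_i\tR_i},\qquad q_{i,i-1}=\frac1{\tM_i\tR_{i-1}},\qquad
q_{ii}=-q_{i,i+1}-q_{i,i-1}.
\]
Under reflection we set $q_{1,0}=q_{m,m+1}=0$, and resistances are indexed by
$1\le i<m$. Under killing, a jump to $0$ or $m+1$ kills the chain, resistances
are indexed by $0\le i\le m$, and vectors are extended by $w_0=w_{m+1}=0$.

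The \emph{barycentric chain} has the masses and resistances
\begin{equation}\label{eq:bary}
M_i=M(I_i),\qquad R_i=F_{i+1}-F_i,\qquad\text{where }
F_i=\frac1{M_i}\int_{I_i}F\,dM,
\end{equation}
with $F_0=0$ and $F_{m+1}=F(1)$. It needs no regularity in space.

The \emph{difference chain} is the chain of \cite{KNNN}. On a uniform grid its
rates reduce to
\[
q_{i,i\pm1}=\frac{\sigma^2(s_i)}{2h^2}\pm\frac{\mu(s_i)}{2h}.
\]
They correspond to
\begin{equation}\label{eq:diff}
\tR_i=r_i:=h\prod_{j=1}^{i}\frac{1-h\gamma(s_j)}{1+h\gamma(s_j)},\qquad
\tM_i=\frac{h^2}{\sigma^2(s_i)}\Big(\frac1{r_{i-1}}+\frac1{r_i}\Big).
\end{equation}
Under killing we take $\tR_0=r_0/2$ and $\tR_m=r_m/2$, since the boundary is
half a step away. Grids that contain the endpoints are treated in
Remark~\ref{rem:grid}.

\begin{asp}\label{A5}
When the difference chain is used, $\mu$ and $\sigma^2$ are continuous in $x$.
When it is used under Assumption~\ref{A2}, they have two derivatives in $x$,
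jointly continuous in $(x,\theta)$.
\end{asp}

Assumptions~\ref{A1} and~\ref{A5} are in force in all statements about the
interval. These statements apply to both chains unless one is named. We measure
the distance from the barycentric chain by
\[
\delta=\sum_i|\tM_i-M_i|+\sum_i|\tR_i-R_i| .
\]

\begin{lem}\label{lem:coef}
For the difference chain, $\delta\to0$ and $\max_i|\tM_i/M_i-1|\to0$. Under
Assumption~\ref{A2}, $\delta=O(h^2)$ and
\[
\frac{\tM_i}{M_i}=1+h^2\alpha(s_i)+o(h^2)\quad(1\le i\le m),\qquad
\frac{\tR_i}{R_i}=1+h^2\beta(ih)+o(h^2)\quad(1\le i<m).
\]
All estimates are uniform in $i$ and $\theta$. With
$\kappa(x)=\int_0^x(\gamma''/12-2\gamma^3/3)$, the coefficients are
\[
\alpha=\frac{\fs\,(1/\fs)''}8-\frac{\fm''}{24\fm}-\kappa,\qquad
\beta=\kappa-\frac1{12\fs}\Big(\fs'+\frac{\fs\fm'}{\fm}\Big)' .
\]
\end{lem}

\begin{proof}
We have $\ln(r_i/h)=-2\sum_{j\le i}\operatorname{artanh}(h\gamma(s_j))$. For
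continuous coefficients, Riemann sums and uniform continuity show that $r_i$ and
the interior $R_i$ are $h\fs(ih)(1+o(1))$, and that $\tM_i$ and $M_i$ are
$h\fm(s_i)(1+o(1))$. The boundary resistances are $O(h)$. This gives the first
claim.

With two derivatives, the error formula of the midpoint rule gives
\[
r_i=h\fs(ih)\big(1+h^2\kappa(ih)+o(h^2)\big).
\]
Taylor expansion about $s_i$, in which odd powers integrate to zero, gives
\[
M_i=h\fm(s_i)+\frac{h^3}{24}\fm''(s_i)+o(h^3),\qquad
F_i=F(s_i)+h^2\Big(\frac{\fs'}{24}+\frac{\fs\fm'}{12\fm}\Big)(s_i)+o(h^3).
\]
Substitution in \eqref{eq:bary} and \eqref{eq:diff} yields $\alpha$ and $\beta$.
At the boundary, $\tR_0-R_0$ and $\tR_m-R_m$ are $O(h^2)$. Hence
$\delta=O(h^2)$.
\end{proof}

For the barycentric chain we set $\alpha=\beta=0$.

\subsection{Approximating the transition probabilities}

Let $\Gamma$ be the contour $\{1+te^{\pm3\pi i/4}:t\ge0\}$, oriented upwards,
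and put
\[
\cC[\Phi]=\frac1{2\pi i}\int_\Gamma e^{\Delta z}\Phi(z)\,dz .
\]
The integral converges for $\Phi$ of polynomial growth. We have $\cC[1]=0$, and
$\cC[(z+\lambda)^{-1}]=e^{-\lambda\Delta}$ for $\lambda\ge0$. Moreover
\begin{equation}\label{eq:sector}
|z|\ge c,\qquad |a_1z+a_2|\ge c\,(a_1|z|+a_2)\qquad(z\in\Gamma,\ a_1,a_2\ge0).
\end{equation}
Let $g_z(\cdot,y)\in H$ solve $\mathcal E(g,v)+z\langle g,v\rangle=v(y)$ for all
$v\in H$. For the chain, put $\mathbf M=\operatorname{diag}(\tM_i)$,
$\mathbf A=-\mathbf M\bQ$ and $\bG_z=(z\mathbf M+\mathbf A)^{-1}$. The matrix
$\mathbf A$ is symmetric, with $w^T\mathbf Aw=\sum_i(w_{i+1}-w_i)^2/\tR_i$. By
the spectral theorem,
\[
k=\cC[g_z],\qquad \bT_{ij}:=(e^{\Delta\bQ})_{ij}=\bK_{ij}\tM_j,
\quad\text{where }\bK=\cC[\bG_z].
\]
The \emph{flux} of a vector $w$ is the sequence $J_i=(w_{i+1}-w_i)/\tR_i$.

\begin{lem}\label{lem:green}
For $z\in\Gamma$, the quantities $\|g_z(\cdot,y)\|_{H^1}$, $|g_z|$ and
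$|\bG_z(i,j)|$ are at most $C$, while $\partial_xg_z$ and the fluxes of the
columns of $\bG_z$ are bounded by $C|z|$. The function $k$ is continuous in
$(x,y,\theta)$, and it is $C^1$ in $(x,y)$ with bounded gradient. Under
Assumption~\ref{A2}, the functions $k$, $\partial_xk$, $\partial_yk$,
$\bK_{ij}$ and $\ln(\tM_i/h)$ are uniformly bounded in $C^5$.
\end{lem}

\begin{proof}
Let $\|w\|^2=\bar w^T(\mathbf M+\mathbf A)w$. The total mass and the total
resistance lie between positive constants, so the Cauchy--Schwarz inequality
gives $\max_i|w_i|\le C\|w\|$. By \eqref{eq:sector},
$|\bar w^T(z\mathbf M+\mathbf A)w|\ge c\|w\|^2$. Hence $\bG_z$ is bounded from
the dual norm to $\|\cdot\|$. Point evaluations have bounded dual norm, so the
entries of $\bG_z$ are bounded. The same argument in $H$, with the Lax--Milgram
lemma, bounds $g_z$ and shows that it is continuous in $(x,y,\theta)$.

The flux of the $j$th column and the derivative of $g_z$ satisfy
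\begin{equation}\label{eq:flux}
\begin{aligned}
J_i&=J_0+z\sum_{l\le i}\tM_l\bG_z(l,j)-\mathbf 1_{\{i\ge j\}},\\
\frac{\partial_xg_z(x,y)}{\fs(x)}&=J(y)+z\int_0^xg_z(\cdot,y)\,dM
-\mathbf 1_{\{x>y\}} .
\end{aligned}
\end{equation}
Under reflection $J_0=J(y)=0$. Under killing they are determined by
$\sum_i\tR_iJ_i=0$ and $\int\partial_xg_z\,dx=0$. This gives the bounds $C|z|$.
The indicator disappears when $\cC$ is applied, so $\partial_xk$ is bounded and
continuous. By symmetry, so is $\partial_yk$.

Under Assumption~\ref{A2}, the first five $\theta$-derivatives of $\ln\tM_i$ and
$\ln\tR_i$ are bounded. For the difference chain this follows from
\eqref{eq:diff}. For the barycentric chain it follows from
$M_i=\int_{I_i}\fm$ and
\[
R_i=\frac1{M_iM_{i+1}}\int_{I_i}\int_{I_{i+1}}\int_x^y
\fs(t)\fm(y)\fm(x)\,dt\,dy\,dx,
\]
because the derivatives of the integrands are bounded by multiples of the
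integrands. The derivatives of the bilinear form $z\mathbf M+\mathbf A$
therefore have norm at most $C|z|$ with respect to $\|\cdot\|$. Differentiating
the inverse gives $\|\bG_z(i,j)\|_{C^5}\le C|z|^5$. In the same way
$\|g_z(x,y)\|_{C^5}\le C|z|^5$, and \eqref{eq:flux} gives the bound $C|z|^6$ for
$\partial_xg_z$. Applying $\cC$ proves the last claim.
\end{proof}

Since the data are binned, the chain should be compared with averages over
cells. Let $\bar k_{ij}$ and $\bar g_z(i,j)$ be the $M\otimes M$-averages of $k$
and $g_z$ over $I_i\times I_j$, and put $\bar\bT_{ij}=\bar k_{ij}M_j$. For the
stationary reflected process,
$\bar\bT_{ij}=\mathbb P(X_1\in I_j\mid X_0\in I_i)$.

\begin{prop}\label{prop:second}
We have $\max_{i,j}|\bK_{ij}-\bar k_{ij}|\le C(h^2+\delta)$.
\end{prop}

\begin{proof}
Consider first the barycentric chain. Identify vectors with step functions. Let
$\Pi$ be the orthogonal projection of $L^2(M)$ onto them, and put
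$\Pi^\perp=1-\Pi$. Define
\[
\upsilon(\xi,\eta)=\tfrac12|\xi-\eta|\quad\text{(reflection)},\qquad
\upsilon(\xi,\eta)=\tfrac12|\xi-\eta|-\tfrac12(\xi+\eta)+\frac{\xi\eta}{F(1)}
\quad\text{(killing)},
\]
and
\[
Vf(x)=\int\upsilon(F(x),F(y))f(y)\,M(dy),\qquad
(V_hf)_i=\sum_j\upsilon(F_i,F_j)f_jM_j .
\]
Let $u$ be in the domain of $\cL$, and let $w$ be a vector. Integrating,
respectively summing, twice shows that $u-V\cL u$ and $w-V_h\bQ w$ are constant.
Under killing the constants vanish. Under reflection $\cL u$ and $\bQ w$ have
$M$-integral zero. In both cases, since $V$ is symmetric,
\begin{equation}\label{eq:green}
\langle u,\bQ w\rangle-\langle\cL u,w\rangle
=\langle\cL u,(V-V_h)\bQ w\rangle .
\end{equation}

For $i\ne j$, the function $\upsilon$ is affine in each variable on
$F(I_i)\times F(I_j)$, so its average is $\upsilon(F_i,F_j)$. For $i=j$ only the
term $\frac12|\xi-\eta|$ fails to be affine. Thus, on step functions,
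\[
\Pi V=V_h+\mathbf D,\qquad \mathbf D=\operatorname{diag}(d_i),\qquad
d_i=\frac1{2M_i}\iint_{I_i^2}|F(x)-F(y)|\,M(dx)M(dy),
\]
and $0\le d_i\le ChM_i\le Ch^2$.

Now take step functions $f_1,f_2$, and put $u=(z-\cL)^{-1}f_1$ and
$w=(z-\bQ)^{-1}f_2$. Then $\cL u=zu-f_1$, $\bQ w=zw-f_2$ and
$\Pi^\perp\cL u=z\Pi^\perp u$. So \eqref{eq:green} becomes the exact identity
\begin{equation}\label{eq:key}
\langle f_1,w\rangle-\langle u,f_2\rangle
=\langle zu-f_1,\mathbf D(zw-f_2)\rangle
+z\langle\Pi^\perp u,\Pi^\perp V(zw-f_2)\rangle .
\end{equation}

Choose $f_1=\mathbf 1_{I_i}/M_i$ and $f_2=\mathbf 1_{I_j}/M_j$, which have norm
one in $L^1(M)$. The left side of \eqref{eq:key} is then
$\bG_z(i,j)-\bar g_z(i,j)$. By Lemma~\ref{lem:green}, $|u|,|w|\le C$ and
$|u'|\le C|z|$. Also $|(Vf)'|\le C\|f\|_{L^1(M)}$ for every $f$. Hence both
functions in the last bracket of \eqref{eq:key} are bounded by $Ch|z|$, and
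\begin{equation}\label{eq:resol}
\big|\bG_z(i,j)-\bar g_z(i,j)-\mathbf 1_{\{i=j\}}d_i/M_i\big|\le Ch^2|z|^3 .
\end{equation}
The term $d_i/M_i$ is only $O(h)$, but it does not depend on $z$ and is
annihilated by $\cC$. This proves the claim for the barycentric chain.

For the difference chain, write $\bG^b_z$ for the barycentric matrix. Given
vectors $v_1,v_2$, let $\widetilde w=\bG_zv_1$ and $w=\bG_z^bv_2$, with fluxes
$\widetilde J$ and $J$ in their respective chains. The resolvent identity reads
\begin{equation}\label{eq:pert}
v_1^T(\bG_z-\bG^b_z)v_2=-z\sum_i(\tM_i-M_i)\widetilde w_iw_i
+\sum_i(\tR_i-R_i)\widetilde J_iJ_i .
\end{equation}
For coordinate vectors, Lemma~\ref{lem:green} bounds the right side by
$C\delta|z|^2$. Applying $\cC$ finishes the proof.
\end{proof}

The bias of the estimator will come from the leading term of this error, which
we now identify.

\begin{prop}\label{prop:rho}
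Let the process be reflected, let Assumption~\ref{A2} hold, and fix $\theta$.
The functions $\rho_m$ equal to $h^{-2}(\bT_{ij}-\bar\bT_{ij})/M_j$ on
$I_i\times I_j$ are uniformly bounded and converge weakly in $L^2(M\otimes M)$.
Their limit $\rho$ is determined as follows. If $\phi,\psi$ are eigenfunctions
of $-\cL$ with eigenvalues $\lambda_\phi,\lambda_\psi$, then
\begin{equation}\label{eq:rho}
\iint\rho(x,y)\phi(x)\psi(y)\,M(dx)M(dy)
=\cC\Big[\frac{A+zB}{(z+\lambda_\phi)(z+\lambda_\psi)}\Big],
\end{equation}
where
\[
A=\int\Big\{\Big(\frac{\lambda_\phi\lambda_\psi}{3\sigma^2}
+\lambda_\psi\alpha\Big)\phi\psi+\frac{\beta\sigma^2}2\phi'\psi'\Big\}dM,
\qquad B=\frac1{12}\int\phi'\psi'\,dM .
\]
\end{prop}

\begin{proof}
With $\bK^b=\cC[\bG_z^b]$, we have on $I_i\times I_j$
\begin{equation}\label{eq:split}
\rho_m=h^{-2}(\bK^b_{ij}-\bar k_{ij})+h^{-2}(\bK_{ij}-\bK^b_{ij})
+h^{-2}\bK_{ij}(\tM_j/M_j-1).
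\end{equation}
This is bounded by Lemma~\ref{lem:coef} and Proposition~\ref{prop:second}.
Products of eigenfunctions span a dense subspace, so it suffices to test each
term against $\phi(x)\psi(y)$. The bounds in the preceding proof let us pass to
the limit under $\cC$. (The diagonal term in \eqref{eq:resol} contributes
$O(h^2)$ after testing.) We may therefore fix $z$. Put
$W=(z+\lambda_\phi)(z+\lambda_\psi)$.

For the first term, use \eqref{eq:key} with $f_1=\Pi\phi$ and $f_2=\Pi\psi$. By
Lemma~\ref{lem:green}, $u\to\phi/(z+\lambda_\phi)$ in $C^1[0,1]$. By
\eqref{eq:resol}, $w\to\psi/(z+\lambda_\psi)$ uniformly. Hence
$zw-f_2\to\cL\psi/(z+\lambda_\psi)$ and
$(V(zw-f_2))'\to\psi'/(z+\lambda_\psi)$ uniformly. For $x\in\Lambda$, the
normalized restriction of $M$ to the cell $I_i$ containing $x$, rescaled to unit
length, tends to the uniform law in total variation. The uniform law has mean
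absolute difference $1/3$ and variance $1/12$. Consequently
\[
h^{-2}d_i\to\frac{\fm(x)\fs(x)}6=\frac1{3\sigma^2(x)},
\]
and the covariance of two $C^1$ functions on $I_i$, divided by $h^2$, tends to
$1/12$ times the product of their derivatives at $x$. By bounded convergence,
$h^{-2}$ times \eqref{eq:key} tends to
\[
\frac1W\int\Big(\frac{\lambda_\phi\lambda_\psi}{3\sigma^2}\phi\psi
+\frac z{12}\phi'\psi'\Big)dM .
\]

For the second term, use \eqref{eq:pert} with $v_1=(M_if_{1,i})_i$ and
$v_2=(M_if_{2,i})_i$. Since $\bG_z-\bG_z^b\to0$ uniformly in the entries,
$\widetilde w\to\phi/(z+\lambda_\phi)$ uniformly. Summing the equations as in
\eqref{eq:flux} shows that the fluxes converge uniformly to
$\phi'/(\fs(z+\lambda_\phi))$ and $\psi'/(\fs(z+\lambda_\psi))$. By
Lemma~\ref{lem:coef} and $\fs^{-1}dx=\frac12\sigma^2dM$, the limit of $h^{-2}$
times \eqref{eq:pert} is
\[
\frac1W\int\Big(-z\alpha\phi\psi+\frac{\beta\sigma^2}2\phi'\psi'\Big)dM .
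\]

The third term of \eqref{eq:split} tends uniformly to $k(x,y)\alpha(y)$. It
contributes $\int\alpha\phi\psi\,dM$ times
$e^{-\lambda_\phi\Delta}=\cC[(z+\lambda_\psi)/W]$. The three contributions add
up to \eqref{eq:rho}.
\end{proof}

\section{MLE estimator}\label{sec:mle}

Let $\mathbf C_{ij}$ be the number of $n$ with $X_{n-1}\in I_i$ and
$X_n\in I_j$. Following \cite{KNNN}, the CTMC estimator $\hth_{N,m}$ maximizes
$\sum_{i,j}\mathbf C_{ij}\ln\bT_{ij}$ over $\Theta$. Equivalently, it maximizes
\[
L_{N,m}=\sum_{n=1}^N\ell^m(X_{n-1},X_n),\qquad
\ell^m=\ln(\bT_{ij}/h)\ \text{ on }I_i\times I_j .
\]
Define $\bar\ell^m$ in the same way from $\bar\bT$. For $x\in I_i$, the rescaled
binning error is
\[
U_m(x)=(s_i-x)/h=\tfrac12-\{mx\},
\]
where the braces denote the fractional part.

\subsection{Convergence analysis for a fixed sample}

In the next lemma $x,y\in\Lambda$. Under killing they are also confined to a
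compact subset of $(0,1)$, on which the constants may depend.

\begin{lem}\label{lem:lik}
The following statements hold for $\ell^m$, and also for $\bar\ell^m$.
\begin{enumerate}
\item[(a)] For each $(x,y)$, $\|\ell^m(x,y)-\ell(x,y)\|_{C^0}\to0$.
\item[(b)] Under Assumption~\ref{A2}, $\ell^m$ and $\ell$ are uniformly bounded
in $C^5$, and the convergence in (a) holds in $C^2$.
\item[(c)] Under Assumption~\ref{A3},
\[
h^{-1}(\ell^m-\ell)=u^m+r^m,\qquad
u^m=U_m(x)\,\partial_x\ell+U_m(y)\,\partial_y\ell,
\]
where $\|u^m\|_{C^5}\le C$, $\|r^m\|_{C^2}\le C$, and $\|r^m(x,y)\|_{C^2}\to0$
for each $(x,y)$.
\end{enumerate}
\end{lem}

\begin{proof}
On the cells concerned $k\ge c$, by positivity and joint continuity. For
$(x,y)\in I_i\times I_j$,
\begin{equation}\label{eq:logs}
\ell^m-\bar\ell^m=\ln\frac{\bK_{ij}}{\bar k_{ij}}+\ln\frac{\tM_j}{M_j},\qquad
\bar\ell^m-\ell=\ln\frac{\bar k_{ij}}{k(x,y)}+\ln\frac{M_j}{h\fm(y)} .
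\end{equation}
The first two ratios tend to one uniformly, by Lemma~\ref{lem:coef} and
Proposition~\ref{prop:second}. The third is $1+O(h)$. The fourth tends to one
for each $\theta$ because $y\in\Lambda$, and it is equicontinuous in $\theta$.
This proves (a). Part (b) follows from Lemma~\ref{lem:green} and
\eqref{eq:interp}.

For (c), note that $\|\ell^m-\bar\ell^m\|_{C^0}\le Ch^2$. By (b) and
\eqref{eq:interp}, $\|\ell^m-\bar\ell^m\|_{C^2}\le Ch^{6/5}$, so it suffices to
treat $\bar\ell^m$. We have
\begin{align*}
\bar k_{ij}-k(x,y)&=\iint_{I_i\times I_j}\big(k(\xi,\eta)-k(x,y)\big)
\frac{\fm(\xi)\fm(\eta)}{M_iM_j}\,d\xi\,d\eta,\\
M_j/h-\fm(y)&=\frac1h\int_{I_j}\big(\fm(\eta)-\fm(y)\big)\,d\eta .
\end{align*}
The functions $k$ and $\fm$ and their first five $\theta$-derivatives are
uniformly Lipschitz in space. Both differences are therefore $O(h)$ in $C^5$.
Further, $k$ is $C^1$, and on $\Lambda$ the function $\fm$ is differentiable
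with $\fm'/\fm=2\gamma-(\ln\sigma^2)'$. Hence $h^{-1}(\bar\ell^m-\ell)$ and
$u^m$ are bounded in $C^5$. A first order expansion in the two integrals shows
that their difference tends to zero for each $\theta$. It therefore tends to
zero in $C^2$.
\end{proof}

\begin{thm}\label{thm:fixed}
Let $X_0,\dots,X_N\in\Lambda$, and suppose that $L_N$ has a unique maximizer.
Under either boundary condition the following statements hold.
\begin{enumerate}
\item[(i)] $\hth_{N,m}\to\hth_N$ as $m\to\infty$.
\item[(ii)] Suppose also that Assumption~\ref{A3} holds, that $\hth_N$ is an
interior point, and that $\mathbf H=\nabla^2L_N(\hth_N)$ is nonsingular. Put
$v_n=-\mathbf H^{-1}\nabla\partial_{X_n}L_N(\hth_N)$. Then
\[
\hth_{N,m}-\hth_N=\frac1m\sum_{n=0}^NU_m(X_n)\,v_n+o\Big(\frac1m\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lik}(a), $L_{N,m}\to L_N$ uniformly on the compact set
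$\Theta$. Every limit point of $\hth_{N,m}$ therefore maximizes the continuous
function $L_N$, which gives (i). In (ii), $\hth_{N,m}$ is interior for large
$m$, and Lemma~\ref{lem:lik}(b) gives
\[
0=\nabla L_{N,m}(\hth_{N,m})
=\nabla(L_{N,m}-L_N)(\hth_N)+(\mathbf H+o(1))(\hth_{N,m}-\hth_N).
\]
Now apply Lemma~\ref{lem:lik}(c) to the first term on the right.
\end{proof}

For almost every sample, $1,X_0,\dots,X_N$ are rationally independent. By
Kronecker's theorem, the vectors $(U_m(X_n))_{n\le N}$ then accumulate at every
point of $[-\frac12,\frac12]^{N+1}$. So the order $1/m$ in (ii) is attained
unless all $v_n$ vanish.

\begin{remark}[Grids containing the endpoints]\label{rem:grid}
Part (i) also holds for the difference chain on the grid $s_i=ih$,
$0\le i\le m+1$, $h=1/(m+1)$, with absorbing endpoints. Let $I_i$ consist of the
points whose nearest interior state is $s_i$, and use \eqref{eq:diff} without
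halving $r_0$ and $r_m$. The proofs of Lemma~\ref{lem:green} and
Proposition~\ref{prop:second} do not use the equality of the cell lengths. The
two end cells add $O(h)$ to $\delta$, and for large $m$ they contain no
observation. Hence Lemma~\ref{lem:lik}(a) is unchanged.
\end{remark}

\subsection{Convergence analysis for growing samples}

We now impose Assumptions~\ref{A2} and~\ref{A4}. For a function $f(x,y)$, write
$\PN f=N^{-1}\sum_{n=1}^Nf(X_{n-1},X_n)$ and $\E f=\E f(X_0,X_1)$. We need some
standard facts on uniformly ergodic chains, in a form that is uniform in $f$.

\begin{lem}\label{lem:erg}
\begin{enumerate}
\item[(a)] $\operatorname{Var}(\PN f)\le C\,\E f^2/N$.
\item[(b)] If $|f|\le1$ and $\eta>0$, then
$\mathbb P(|\PN f-\E f|>\eta)\le Ce^{-cN}$, with constants that depend on $\eta$
but not on $f$.
\item[(c)] Let $f_m$ be uniformly bounded, and suppose that the covariance of
$f_m(X_0,X_1)$ and $f_m(X_n,X_{n+1})$ tends to $c_n$ for each $n\ge0$. Then
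$\sqrt N(\PN-\E)f_m$ converges in law to $\mathcal N(0,c_0+2\sum_{n\ge1}c_n)$ as
$N,m\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\pi$ be the stationary law. Since $c\le p\le C$, the transition operator
has the form $\mathcal P=\epsilon\pi+(1-\epsilon)\mathcal P_1$, where
$\epsilon\in(0,1)$ and $\mathcal P_1$ is a Markov operator preserving $\pi$.
Thus $\mathcal P$ contracts centered functions by the factor $1-\epsilon$, both
in $L^2(\pi)$ and in the supremum norm. The covariance at lag $n\ge1$ is
therefore at most $(1-\epsilon)^{n-1}\E f^2$ in absolute value, which gives (a).

Put $f_*(x)=\E[f(X_0,X_1)\mid X_0=x]-\E f$ and
$\chi=\sum_{n\ge0}\mathcal P^nf_*$. Then $|\chi|\le C\sup|f|$, and
\[
D_n=f(X_{n-1},X_n)-\E f+\chi(X_n)-\chi(X_{n-1})
\]
are bounded martingale differences. Their sum differs from $N(\PN-\E)f$ by a
bounded term, so Azuma's inequality gives (b). It also follows that $\E D_1^2$
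is the sum of the covariances over all lags in $\mathbb Z$. For $f=f_m$ this sum
tends to $c_0+2\sum c_n$ by dominated convergence. By (a),
$N^{-1}\sum D_n^2-\E D_1^2\to0$ in probability. A martingale difference array
whose entries tend to zero uniformly, and whose sums of squares converge in
probability to a constant, has asymptotically normal sums with that variance
\cite{Mc}. This proves (c).
\end{proof}

The next proposition separates the systematic and the random error of a general
approximate likelihood.

\begin{prop}\label{prop:transfer}
Let $f^m(x,y)$ be functions of $\theta$, uniformly bounded in $C^5$, such that
\[
\omega_m:=\big(\E\|f^m-\ell\|_{C^2}^2\big)^{1/2}\to0 .
\]
Let $\vartheta$ maximize $\PN f^m$, and put
$\varepsilon_m=\E\nabla f^m(\theta_0)$. For every $N\ge1$ there is an event
$\Omega$, with $\mathbb P(\Omega^c)\le Ce^{-cN}$, on which
\begin{gather}
\PN f^m(\theta)\le\PN f^m(\vartheta)-c|\theta-\vartheta|^2
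\qquad(\theta\in\Theta),\label{eq:quad}\\
\vartheta-\hth_N=\mathbf J^{-1}(\varepsilon_m+Y),\qquad
Y=\PN\nabla(f^m-\ell)(\hth_N)-\varepsilon_m .\label{eq:lin}
\end{gather}
Here $\mathbf J$ is a random matrix with $\|\mathbf J^{-1}\|\le C$, and
$\E[|Y|\mathbf 1_\Omega]\le C\omega_mN^{-1/2}$. In particular,
\begin{equation}\label{eq:L1}
\E|\vartheta-\hth_N|\le C\big(|\varepsilon_m|+\omega_mN^{-1/2}+e^{-cN}\big).
\end{equation}
As $N,m\to\infty$, $\mathbf J\to\cI$ in probability. Moreover
\begin{equation}\label{eq:mle}
\sqrt N(\hth_N-\theta_0)=\cI^{-1}\sqrt N\,\PN\nabla\ell(\theta_0)+o_P(1),
\end{equation}
and $\hth_N$ is efficient.
\end{prop}

\begin{proof}
Differentiating $\int p(x,y)\,dy=1$ gives, at $\theta_0$,
$\E[\nabla\ell(X_0,X_1)\mid X_0]=0$ and $\E\nabla^2\ell=-\cI$. By Jensen's
inequality, $\theta_0$ is the only maximizer of $\E\ell$. Hence there are
$\eta>0$ and an open ball $B_0\subset\Theta$ centered at $\theta_0$ with the
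following property. If $\|f-\E\ell\|_{C^2}\le\eta$, then
$\nabla^2f\le-c\,\mathrm{Id}$ on $B_0$, and $f\le f(\theta_0)-c$ outside $B_0$.
Such an $f$ has a unique maximizer, which lies in $B_0$, and $f$ decreases at
least quadratically away from it.

Let $\Omega$ be the event that both $\PN\ell$ and $\PN f^m$ are within $\eta$ of
$\E\ell$ in $C^2$. Then \eqref{eq:quad} holds on $\Omega$. For large $m$ we have
$\|\E f^m-\E\ell\|_{C^2}\le\omega_m\le\eta/2$. Third derivatives are bounded, so
it suffices to control the derivatives of order at most two at a fixed finite
set of parameters. Lemma~\ref{lem:erg}(b) then gives
$\mathbb P(\Omega^c)\le Ce^{-cN}$.

On $\Omega$, integrating the Hessians along segments in $B_0$ gives
\eqref{eq:lin} and
$\hth_N-\theta_0=\mathbf J_0^{-1}\PN\nabla\ell(\theta_0)$. Here $-\mathbf J$ and
$-\mathbf J_0$ are averaged Hessians, so
$\mathbf J,\mathbf J_0\ge c\,\mathrm{Id}$. We set both equal to $\cI$ outside
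$\Omega$. By Lemma~\ref{lem:erg}(a),
$\E[|\hth_N-\theta_0|^2\mathbf 1_\Omega]\le C/N$. Also
\[
|Y|\le|(\PN-\E)\nabla(f^m-\ell)(\theta_0)|
+C|\hth_N-\theta_0|\;\PN\|f^m-\ell\|_{C^2}.
\]
Lemma~\ref{lem:erg}(a) and the Cauchy--Schwarz inequality give the bound on $Y$.
Since $\Theta$ is bounded, \eqref{eq:L1} follows.

The argument for $\Omega$ applies to every smaller $\eta$. Thus $\PN\ell$ and
$\PN f^m$ tend to $\E\ell$ in $C^2$ in probability. Both estimators are
therefore consistent, and $\mathbf J,\mathbf J_0\to\cI$. This gives
\eqref{eq:mle}, and efficiency follows from Lemma~\ref{lem:erg}(c).
\end{proof}

We can now state the main theorem. With $\rho$ from Proposition~\ref{prop:rho},
and all quantities evaluated at $\theta_0$, put
\begin{equation}\label{eq:b}
b=-\cI^{-1}\E\Big[\frac\rho k\,\nabla\ell\Big].
\end{equation}
Under Assumption~\ref{A3}, put also
\begin{equation}\label{eq:Sigma}
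\Sigma=\tfrac1{12}\E[\zeta\zeta^T],\qquad
\zeta=\nabla\partial_y\ell(X_0,X_1)+\nabla\partial_x\ell(X_1,X_2).
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{A2} and~\ref{A4} hold.
\begin{enumerate}
\item[(i)] There is a sequence $\omega_m\to0$ such that, for all $N\ge1$,
\[
\E|\hth_{N,m}-\hth_N|\le C\Big(\frac1{m^2}+\frac{\omega_m}{\sqrt N}
+e^{-cN}\Big).
\]
Under Assumption~\ref{A3} one can take $\omega_m=1/m$.
\item[(ii)] As $N,m\to\infty$ in any manner,
\[
\hth_{N,m}-\hth_N=m^{-2}(b+o_P(1))+o_P(N^{-1/2}).
\]
If $\sqrt N/m^2\to\tau<\infty$, then $\sqrt N(\hth_{N,m}-\theta_0)$ converges in
law to $\mathcal N(\tau b,\cI^{-1})$. If $b\ne0$, then $\hth_{N,m}$ is efficient
if and only if $N/m^4\to0$.
\item[(iii)] Under Assumption~\ref{A3}, as $N,m\to\infty$ in any manner,
\[
\hth_{N,m}-\hth_N=\frac{b+o_P(1)}{m^2}+\frac{Z_{N,m}}{m\sqrt N},
\]
where the pair $(\sqrt N(\hth_N-\theta_0),Z_{N,m})$ converges in law to
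\[
\mathcal N(0,\cI^{-1})\otimes\mathcal N(0,\cI^{-1}\Sigma\cI^{-1}).
\]
The matrix $\Sigma$ is always positive definite.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lik}(b) and bounded convergence,
Proposition~\ref{prop:transfer} applies to $f^m=\ell^m$. Under
Assumption~\ref{A3}, Lemma~\ref{lem:lik}(c) gives $\omega_m\le Ch$.

\emph{The bias.} Put $\pi_i=M_i/M([0,1])$. The rows of $\bT$ sum to one, so
$\sum_j\bT_{ij}\nabla\ln\bT_{ij}=0$. Hence, at $\theta_0$,
\[
\varepsilon_m=\sum_{i,j}\pi_i(\bar\bT_{ij}-\bT_{ij})\nabla\ln\bT_{ij}
=-\frac{h^2}{M([0,1])}\iint\rho_m\nabla\ell^m\,dM\,dM .
\]
In $L^2(M\otimes M)$ we have $\rho_m\to\rho$ weakly and
$\nabla\ell^m\to\nabla\ell$ strongly. The law of $(X_0,X_1)$ is
$k\,dM\,dM/M([0,1])$, so $h^{-2}\varepsilon_m\to\cI b$.

Now \eqref{eq:L1} gives (i), while \eqref{eq:lin} and \eqref{eq:mle} give the
expansion and the limit law in (ii). Suppose that $b\ne0$ and that $N/m^4$ does
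not tend to zero. Along a subsequence, $\sqrt N/m^2\to\tau\in(0,\infty]$. Then
$\sqrt N(\hth_{N,m}-\theta_0)$ either has a limit with nonzero mean or is not
tight. This proves (ii).

\emph{The binning error.} The function $\frac12-\{x\}$ is periodic, with mean
$0$ and mean square $1/12$, and $(X_0,\dots,X_n)$ has a density. For bounded
Borel $\Phi=\Phi(X_0,\dots,X_n)$ and $i,j\le n$, the Riemann--Lebesgue lemma for
periodic functions therefore gives
\begin{equation}\label{eq:RL}
\E[U_m(X_i)\Phi]\to0,\qquad
\E[U_m(X_i)U_m(X_j)\Phi]\to\tfrac1{12}\mathbf 1_{\{i=j\}}\E\Phi .
\end{equation}
Take $u^m$ and $r^m$ from Lemma~\ref{lem:lik}(c). By \eqref{eq:RL} and
Lemma~\ref{lem:erg}(a), $\PN u^m(\theta)\to0$ in probability for each $\theta$.
Since $\PN u^m$ is bounded in $C^5$, it tends to zero in $C^2$ in probability.
Also $\E\|r^m\|_{C^2}^2\to0$. As $\hth_N-\theta_0=O_P(N^{-1/2})$, we may replace
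$\hth_N$ by $\theta_0$ in $Y$ with an error $o_P(hN^{-1/2})$. Applying
Lemma~\ref{lem:erg}(a) to $\nabla r^m$, we obtain
\begin{equation}\label{eq:Y}
h^{-1}\sqrt N\,Y=\sqrt N(\PN-\E)\nabla u^m(\theta_0)+o_P(1).
\end{equation}

For $v,w\in\mathbb R^d$, apply Lemma~\ref{lem:erg}(c) to
$f_m=v^T\nabla\ell+w^T\nabla u^m$ at $\theta_0$. By \eqref{eq:RL} and the
martingale property of the score, $c_n=0$ for $n\ge2$, and
\begin{align*}
c_0&=v^T\cI v+\tfrac1{12}\E\big[(w^T\nabla\partial_x\ell)^2
+(w^T\nabla\partial_y\ell)^2\big],\\
c_1&=\tfrac1{12}\E\big[w^T\nabla\partial_y\ell(X_0,X_1)\;
w^T\nabla\partial_x\ell(X_1,X_2)\big].
\end{align*}
Thus $c_0+2c_1=v^T\cI v+w^T\Sigma w$. Together with \eqref{eq:lin},
\eqref{eq:mle} and \eqref{eq:Y}, this gives the joint limit in (iii), with
$Z_{N,m}=\mathbf J^{-1}h^{-1}\sqrt N\,Y$ on $\Omega$.

\emph{Nondegeneracy.} Suppose that $w^T\zeta=0$ almost surely, and let
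$f=w^T\nabla\ell(\theta_0)$, a Lipschitz function of $(x,y)$. Since
$(X_0,X_1,X_2)$ has a positive density, there is a function $\varphi$ such that
$\partial_yf(x,y)=\varphi'(y)$ and $\partial_xf(x,y)=-\varphi'(x)$ almost
everywhere. As $\E f=0$, it follows that $f(x,y)=\varphi(y)-\varphi(x)$. The
martingale property gives $\mathcal P\varphi=\varphi$, so $\varphi$ is constant
and $f=0$. Then $w^T\cI w=0$, and hence $w=0$.
\end{proof}

When $b\ne0$, part (iii) exhibits a second threshold. The distance to the exact
MLE is dominated by the bias if $m=o(\sqrt N)$, and by the binning error if
$m/\sqrt N\to\infty$.

\subsection{Corrected likelihood}

The threshold $N^{1/4}$ is due entirely to the bias. We now remove the bias
while keeping the counts $\mathbf C$. We use the reflected barycentric chain.

Let $y_i=F^{-1}(F_i)\in I_i$, $M^h=\sum_iM_i\delta_{y_i}$ and $\nu=M^h-M$. Let
$g^h_z$ be the Green function on $H$ of the form
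$\mathcal E(u,v)+z\int uv\,dM^h$. It can be read off from the chain. Indeed, let
$e_i$ satisfy $e_i(y_j)=\mathbf 1_{\{i=j\}}$, be affine in $F$ between
consecutive $y_j$, and be constant on the two outer intervals. The space $H$ is
the direct sum of the span of the $e_i$ and of
$H_0=\{u:u(y_j)=0\text{ for all }j\}$. These subspaces are orthogonal for the
form, so
\[
g_z^h(x,y)=\sum_{i,j}e_i(x)\bG_z(i,j)e_j(y)+g^0(x,y).
\]
Here $g^0$ is the Green function of $\mathcal E$ on $H_0$, which is piecewise
affine in $F$ and does not depend on $z$. For $K\ge1$, define the truncated
Neumann series
\[
k^{[K]}(x,y)=\cC\Big[\sum_{n=0}^{K-1}z^n\int
g^h_z(x,\xi_1)g^h_z(\xi_1,\xi_2)\cdots g^h_z(\xi_n,y)\,
\nu(d\xi_1)\cdots\nu(d\xi_n)\Big],
\]
in which the term $n=0$ is $g_z^h(x,y)$. The bracket is rational in $z$, so
$k^{[K]}$ is a finite sum of residues at the eigenvalues of $\bQ$. It is real
and continuous in $\theta$. Let $\hth^{[K]}_{N,m}$ maximize
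\[
\sum_{i,j}\mathbf C_{ij}\ln\bT^{[K]}_{ij},\qquad
\bT^{[K]}_{ij}=\frac1{M_i}\iint_{I_i\times I_j}k^{[K]}\,dM\,dM .
\]

\begin{thm}\label{thm:corr}
Let Assumptions~\ref{A2} and~\ref{A4} hold. There are constants $K_0,c_*>0$ and
a sequence $\omega_m\to0$ such that, for $K_0\le K\le c_*m^2$ and $N\ge1$, the
entries of $\bT^{[K]}$ are positive and
\[
\E|\hth^{[K]}_{N,m}-\hth_N|\le C\Big(e^{-K/2}+\frac{\omega_m}{\sqrt N}
+e^{-cN}\Big),
\]
with constants independent of $K$. In particular, the estimator is efficient for
$K=\lceil2\ln N\rceil$ and $m=\lceil(K/c_*)^{1/2}\rceil$.
\end{thm}

\begin{proof}
Give $H$ the norm $\|u\|_z^2=\mathcal E(u,\bar u)+|z|\int|u|^2dM^h$. As in
Lemma~\ref{lem:green}, $\sup|u|\le C\|u\|_z$, and the operator
$\mathcal G^h:H^*\to H$ with kernel $g^h_z$ has norm at most $C$. Let $u^\circ$
be the step function equal to $u(y_i)$ on $I_i$. Then
\[
\|u-u^\circ\|_{L^2(M)}\le Ch\|u\|_z,\qquad
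\|u^\circ\|_{L^2(M)}\le|z|^{-1/2}\|u\|_z,
\]
and $\int uv\,d\nu=\int(u^\circ v^\circ-uv)\,dM$. With $t=h^2|z|$, it follows
that the operator $\mathcal Ku=z\,\mathcal G^h(u\nu)$ on $H$ has norm at most
$C_1(t^{1/2}+t)$.

The equations for the two Green functions give
$g_z(\cdot,y)=g_z^h(\cdot,y)+\mathcal Kg_z(\cdot,y)$. Iterating this $K$ times,
and using $\|g_z(\cdot,y)\|_z\le C|z|^{1/2}$ from Lemma~\ref{lem:green}, we get
\[
\sup_{x,y}|k-k^{[K]}|\le C\int_\Gamma|e^{\Delta z}|\,|z|^{1/2}
\big(C_1(t^{1/2}+t)\big)^K|dz| .
\]
Choose $\eta>0$ so small that $C_1(t^{1/2}+t)\le e^{-1+t/\eta}$ for all
$t\ge0$, and put $c_*=\eta\Delta/4$. For $K\le c_*m^2$, the $K$th power is then
at most $e^{-K}e^{\Delta|z|/4}$. On $\Gamma$ we have
$|e^{\Delta z}|\le Ce^{-\Delta|z|/2}$. Hence $\sup|k-k^{[K]}|\le Ce^{-K}$,
uniformly in $\theta$. Since $k\ge c$, for $K\ge K_0$ the entries of
$\bT^{[K]}$ are positive and
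\begin{equation}\label{eq:exp}
|\ln\bT^{[K]}_{ij}-\ln\bar\bT_{ij}|\le Ce^{-K}.
\end{equation}

By Lemma~\ref{lem:lik}(b), Proposition~\ref{prop:transfer} applies to
$f^m=\bar\ell^m$. In this case
$\varepsilon_m=\sum_i\pi_i\nabla\sum_j\bar\bT_{ij}=0$. On $\Omega$,
\eqref{eq:quad} and \eqref{eq:exp} give
$|\hth^{[K]}_{N,m}-\vartheta|^2\le Ce^{-K}$. The result follows from
\eqref{eq:L1}.
\end{proof}

The saving in states is paid for by nested integrals of depth $K$. We make no
claim about running time.

\subsection{Several dimensions}

In this subsection $S$ is a stationary diffusion on the torus
$\mathbb R^D/\mathbb Z^D$, and $\Theta$ is compact and convex. The drift $\mu$
and the matrix $\sigma\sigma^T$ are $C^\infty$ in $(x,\theta)$ for $\theta$ near
$\Theta$, and $\sigma\sigma^T$ is positive definite. The density $p$ is then
smooth, and it is positive by the strong maximum principle. We keep
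Assumption~\ref{A4}, without the reference to reflection.

There is a finite set $\mathcal V\subset\mathbb Z^D\setminus\{0\}$, containing
the coordinate vectors, such that
\[
\sigma\sigma^T=\sum_{e\in\mathcal V}a_e\,ee^T,\qquad
\mu=\sum_{e\in\mathcal V}\mu_e\,e,
\]
with smooth functions $a_e>0$ and $\mu_e$. This is the decomposition of
\cite{MW}, and we recall the reason. The convex cone generated by all $ee^T$,
$e\in\mathbb Z^D$, is dense in the positive semidefinite cone, so it contains
the interior of that cone. A compact set of positive definite matrices therefore
lies in the interior of a cone with finitely many such generators. Near an
interior point, positive weights can be chosen as affine functions of the
matrix, and a partition of unity joins these choices.

Divide the torus into $m^D$ cubes of side $h=1/m$. The chain lives on their
centers, and jumps from $s$ to $s\pm he$ at the rate
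\[
\frac{a_e(s)}{2h^2}\pm\frac{\mu_e(s)}{2h}.
\]
Put $\ell^m=\ln(h^{-D}\bT)$ on each pair of cubes, and define $L_{N,m}$ and
$\hth_{N,m}$ as before. With $\partial_e$ the derivative along $e$, let
\[
\cL_j=\sum_{e\in\mathcal V}\Big(\frac{a_e}{(2j+2)!}\partial_e^{2j+2}
+\frac{\mu_e}{(2j+1)!}\partial_e^{2j+1}\Big).
\]
Thus $\cL_0=\cL$ is the generator. Let $p_1$ be the kernel of
$\int_0^\Delta e^{(\Delta-t)\cL}\cL_1e^{t\cL}dt$.

\begin{thm}\label{thm:multi}
In this setting all conclusions of Theorem~\ref{thm:main} hold, with
$\omega_m=1/m$, with
\[
b=\cI^{-1}\,\E\,\nabla\Big[\frac{p_1}p
+\frac1{24}\sum_{l=1}^D(\partial_{x_l}^2+\partial_{y_l}^2)\ell\Big](\theta_0),
\]
and with $\Sigma$ the sum of the matrices \eqref{eq:Sigma} over the $D$
coordinates.

Furthermore, fix $K\ge1$, and let $w_1,\dots,w_K$ solve $\sum_lw_l=1$ and
$\sum_lw_ll^{-2j}=0$ for $1\le j<K$. Then a maximizer $\widetilde\theta_{N,m}$
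of $\sum_{l=1}^Kw_lL_{N,lm}$ satisfies
\[
\E|\widetilde\theta_{N,m}-\hth_N|\le
C\Big(\frac1{m^{2K}}+\frac1{m\sqrt N}+e^{-cN}\Big),
\]
with constants depending on $K$. For $m=\lceil N^{1/(3K)}\rceil$ it is
efficient and uses $O(N^{D/(3K)})$ states.
\end{thm}

\begin{proof}
Let $H^r$, $r\in\mathbb Z$, be the Sobolev spaces of the torus, with norms
$|\cdot|_r$. Say that an operator has \emph{order} $j$ if it is bounded from
$H^{r+j}$ to $H^r$ for each $r$, uniformly in $h$ and $\theta$. Let $P$ be the
projection onto the frequencies in $Z=\mathbb Z^D\cap(-m/2,m/2]^D$. We identify
a function on the grid with its interpolant in the range of $P$. The normalized
inner product on the grid then coincides with that of $H^0$.

\emph{Step 1: consistency.} For smooth $a$, let $a_h$ be multiplication by $a$
on the grid. We claim that $h^{-j}(a_hP-Pa)$ has order $j$ for every $j\ge0$.

First let $a=e^{2\pi i\,n'\cdot x}$. The operator $a_hP-Pa$ annihilates the
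frequency $n$ unless $n\notin Z$ or $n+n'\notin Z$. In that case
$1\le2h(1+|n|)(1+|n'|)$, and $n$ is sent to at most one frequency $n''$, with a
coefficient of modulus one. Here $n''=n+n'$ if $n\notin Z$, and otherwise $n''$
is the representative of $n+n'$ modulo $m$ in $Z$. The map $n\mapsto n''$ is at
most two-to-one. Also $\big||n''|-|n|\big|\le|n'|$, because on $Z$ the norm
equals the distance to $m\mathbb Z^D$. The norm from $H^{r+j}$ to $H^r$ is
therefore at most $Ch^j(1+|n'|)^{j+|r|}$. Summing the Fourier series of a
general $a$ proves the claim.

The differences in $\bQ$ are the Fourier multipliers
$h^{-2}(\cos(2\pi h\,n\cdot e)-1)$ and $ih^{-1}\sin(2\pi h\,n\cdot e)$. Taylor's
formula and the claim give, for every $K$,
\begin{equation}\label{eq:cons}
\bQ P=P\sum_{j<K}h^{2j}\cL_j+h^{2K}P\mathcal R_K,\qquad
\mathcal R_K\text{ of order }2K+2 .
\end{equation}

\emph{Step 2: smoothing.} Let $\delta_e^+$ and $\delta_e^-$ be the forward and
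backward difference quotients along $e$. By the discrete Leibniz rule, both
$\bQ$ and its adjoint equal $\mathcal A=\frac12\sum_e\delta_e^-a_e\delta_e^+$
plus an operator of order one. For a multi-index $\iota$, let $\delta^\iota$ be
the corresponding product of forward coordinate differences. On the range of
$P$, and for $r\ge0$, the quantity
$E_r(w)=\sum_{|\iota|\le r}|\delta^\iota w|_0^2$ is equivalent to $|w|_r^2$,
uniformly in $h$. The commutator of $\delta^\iota$ and $\mathcal A$ has order
$|\iota|+1$. Since $a_e\ge c$, summation by parts and Young's inequality give,
for $w(t)=e^{t\bQ}w(0)$,
\[
\frac d{dt}E_r(w)\le-c\,E_{r+1}(w)+C\,E_r(w).
\]
By Gronwall's lemma, $E_r(w(t))+\int_0^tE_{r+1}(w)\le CE_r(w(0))$ for
$t\le\Delta$. Using this also with $r+1$ from intermediate times, we get
$tE_{r+1}(w(t))\le CE_r(w(0))$.

The same estimates hold for the adjoint, so by duality they extend to negative
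$r$. With derivatives in place of differences they hold for $\cL$. Thus
$e^{t\bQ}P$ and $e^{t\cL}$ have order zero for $t\le\Delta$. For $t$ in a
compact subset of $(0,\Delta]$, they are uniformly bounded between any two
Sobolev spaces.

\emph{Step 3: expansion of the kernel.} Consider a product of $n+1$ of these
semigroups, at times $t_0,\dots,t_n$, separated by operators of finite order,
and integrate it over $t_0+\dots+t_n=\Delta$. Some $t_l$ is at least
$\Delta/(n+1)$. By Step 2 the integral is bounded between any two Sobolev
spaces. By Sobolev embedding it has a smooth kernel, each of whose derivatives
is bounded uniformly in $h$ and $\theta$. By Duhamel's formula, its
$\theta$-derivatives are sums of integrals of the same type.

Now insert \eqref{eq:cons} repeatedly into
\[
e^{t\bQ}P=Pe^{t\cL}+\int_0^te^{(t-s)\bQ}(\bQ P-P\cL)e^{s\cL}\,ds .
\]
This expresses $e^{\Delta\bQ}P$ as $P\sum_{j<K}h^{2j}\mathcal T_j$ plus $h^{2K}$
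times a finite sum of such integrals, where each $\mathcal T_j$ is a sum of such
integrals and does not depend on $h$. The leading $P$ can be dropped, since
$h^{-2K}(1-P)$ has order $2K$. The kernel of $e^{\Delta\bQ}P$ at grid points
$s,s'$ is $h^{-D}\bT(s,s')$. Hence
\begin{equation}\label{eq:full}
h^{-D}\bT(s,s')=\sum_{j<K}h^{2j}p_j(s,s')+O(h^{2K}),
\end{equation}
where $p_0=p$, $p_1$ is as above, and every $p_j$ is smooth in $(x,y,\theta)$.
The remainder is bounded in $C^{10}$. Using \eqref{eq:full} with $2K$ in place
of $K$, together with \eqref{eq:interp}, we see that the remainder in
\eqref{eq:full} is $O(h^{2K})$ in $C^5$.

\emph{Step 4: the estimators.} Since $p\ge c$, we may take logarithms in
\eqref{eq:full}. On the cubes with centers $s,s'$,
\[
\ell^m=\sum_{j<K}h^{2j}\ell_j(s,s')+O(h^{2K})\quad\text{in }C^5,
\qquad\ell_0=\ell,\quad\ell_1=p_1/p,
\]
with smooth $\ell_j$. Taylor's formula gives Lemma~\ref{lem:lik}(b) and (c),
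with $u^m$ summed over the coordinates.

Let $\varpi$ be the smooth density of $(X_0,X_1)$. Its average over a pair of
cubes has an expansion in even powers of $h$, which begins with
$\varpi+\frac{h^2}{24}\sum_l(\partial_{x_l}^2+\partial_{y_l}^2)\varpi$ at the
centers. Riemann sums of smooth periodic functions are exact up to every power
of $h$. Therefore
\begin{equation}\label{eq:even}
\E\nabla\ell^m(\theta_0)=\sum_{1\le j<K}h^{2j}b_j+O(h^{2K}),
\end{equation}
with vectors $b_j$ that do not depend on $h$. Integration by parts shows that
$b_1=\cI b$.

The proofs of Lemma~\ref{lem:erg} and Proposition~\ref{prop:transfer} do not use
the dimension. Neither does that of Theorem~\ref{thm:main}, once
\eqref{eq:even} replaces the computation of the bias and \eqref{eq:RL} is
applied to each pair of coordinates. This proves the first assertion.

For the second, apply Proposition~\ref{prop:transfer} to
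$f^m=\sum_lw_l\ell^{lm}$. Since $\sum_lw_l=1$, we have $\omega_m\le Ch$. The
other conditions on the weights cancel the sum in \eqref{eq:even}, so
$\varepsilon_m=O(h^{2K})$.
\end{proof}

\section{An explicit example}\label{sec:example}

We check that the bias constant can be nonzero. Take reflected Brownian motion
on $[0,1]$, with $\mu=0$ and unknown $\theta=\sigma^2$ in a compact interval of
$(0,\infty)$. The two chains coincide, $\alpha=\beta=0$, and
\[
p(x,y)=1+2\sum_{n\ge1}e^{-\lambda_n\Delta}\cos(n\pi x)\cos(n\pi y),\qquad
\lambda_n=\theta n^2\pi^2/2 .
\]
For the stationary process and an interior $\theta_0$, all our assumptions hold.

In \eqref{eq:rho}, distinct eigenfunctions contribute zero. For a normalized
$\phi=\psi$ with eigenvalue $\lambda$, we have $A=\lambda^2/(3\theta)$ and
$B=\lambda/(6\theta)$. The residue at $z=-\lambda$ is
$e^{-\lambda\Delta}(\Delta\lambda^2+\lambda)/(6\theta)$. Hence
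\[
\rho\,\fm=\frac{\theta\,\partial_\theta^2p-\partial_\theta p}{6\Delta},
\]
and \eqref{eq:b} becomes
\[
b=\frac1{6\Delta}\left(1-\theta_0\,
\frac{\iint\partial_\theta^2p\;\partial_\theta p\;p^{-1}\,dx\,dy}
{\iint(\partial_\theta p)^2\,p^{-1}\,dx\,dy}\right).
\]
The term $1/(6\Delta)$ is of Sheppard's type: each increment carries two
rounding errors of variance $h^2/12$. The other term comes from the fourth order
error of the difference generator.

As $\theta_0\Delta\to\infty$, the mode $n=1$ dominates the derivatives of $p$,
and $b/\theta_0\to\pi^2/12$. Since $\Delta b$ is a real analytic function of
$\theta_0\Delta\in(0,\infty)$, it vanishes at most on a discrete set. Outside
this set, the estimator of \cite{KNNN} is efficient exactly when
$m/N^{1/4}\to\infty$.

\section{Conclusion}\label{sec:concl}

The CTMC estimator differs from the exact MLE by a bias of order $m^{-2}$ and a
binning error of order $m^{-1}N^{-1/2}$. This sharpens the convergence theorem
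of \cite{KNNN} to an expansion with explicit constants, and it shows how many
states are needed for efficiency. Only the bias limits efficiency. It can be
reduced by a correction of the likelihood on an interval, and by extrapolation
on a torus of any dimension.

Our constants depend on $\Delta$, and our proofs use a bounded state space. High
frequency sampling, unbounded state spaces, and multivariate domains with a
boundary are not covered here.

\end{document}
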